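# Incentivized Exploration with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns from its users can recommend actions but cannot impose them. When the arms of a bandit are independent under the prior, the number of rounds needed to make self-interested users try every arm is known up to a polynomial. Sellke and Slivkins, who proved this, asked for an extension to correlated priors.

We characterize this sample complexity, up to a polynomial, for *every* prior on $K$ Bernoulli arms. Two numbers determine it. One measures how hard it is to reach each arm with exponentially small probability. The other measures how often each arm can be recommended once samples of all arms are available. For priors with a log-Lipschitz density, the answer reduces to a single tail probability.

We also treat tabular Markov decision processes under arbitrary priors. One incentive-compatible exploration phase of polynomial length, run without knowing the platform's objective, lets the platform imitate any robust persuasion scheme that uses only "significant" policies. A lower bound shows that, up to an arbitrarily small slack in the incentive constraints, the other policies are out of reach.

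## 1 Introduction

In incentivized exploration, a principal recommends one action to each of a sequence of agents and observes the outcome (Kremer et al., 2014; Che and Hörner, 2018). Each agent knows the prior and the principal's algorithm, but not the data. She follows the recommendation only if it is her best choice given that it was made. Algorithms with this property are called *Bayesian incentive-compatible* (BIC).

The most basic task is to play every arm once. Without incentives this takes $K$ rounds. With incentives it can take exponentially many, or be impossible. Many BIC learning algorithms start from a stock of samples of every arm, so this task controls their start-up cost.

Sellke and Slivkins (2023) determined its complexity, up to a polynomial, for independent priors that satisfy non-degeneracy conditions. They listed correlated priors as an open question. Correlation is the usual case, since similar products, related treatments and overlapping routes all carry information about one another. It also changes the problem, because bad news about the explored arms need not make an unexplored arm attractive. We therefore ask:

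> **Which properties of an arbitrary prior determine how fast self-interested agents can be made to explore?**

**Our Contributions.** Let $T^\star$ be the least number of rounds in which a BIC algorithm can play every arm. We define two parameters, $\Lambda$ and $\Gamma_\delta$, through one-round persuasion problems, and prove that every prior satisfies
$$
\max\Big\{K,\ \Lambda,\ \frac{\Gamma_\delta}{\log_2(4/\delta)}\Big\}\ \le\ T^\star\ \le\ 2K^2\Lambda^2\Gamma_0 .
$$
Here $\delta$ is a slack in the one-round problems, and it may be exponentially small. Both bounds concern exactly BIC algorithms. A refinement of $\Gamma_0$ removes the slack and gives polynomially matching bounds with no assumption on the prior (Theorem 3.5). For log-Lipschitz densities, $T^\star$ is governed by the smallest probability that an arm beats a fixed mixture of the others (Corollary 3.6).

We then consider episodic Markov decision processes (MDPs), where the arms are exponentially many policies and some may be unexplorable. For arbitrary priors, we describe what a BIC principal can attain in polynomially many episodes, both for the agents' welfare and for an objective of her own (Theorem 3.7 and Corollary 3.8).

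**Technical Novelty.** We call an arm *significant* if a chain of one-round persuasion steps can force it with exponentially small probability. For the lower bound, we show that the probability of leaving the significant arms grows at most geometrically, so the other arms can be ignored.

For the upper bound, we first collect samples of *all* arms on one rare event that is independent of the model. We then copy this entire data set to ever larger events. The order in which arms become playable therefore enters only through the logarithm of a probability.

In MDPs we do not copy the data set exactly. We preserve its value for all signals at once, and lose only an additive amount at each doubling.

**Related work.** Mansour et al. (2020) introduced the technique of hiding rare exploration among exploitation. They handle correlated priors under sufficient conditions, with bounds that can be exponential in $K$. Mansour et al. (2022) explore all explorable actions under finitely supported priors, and allow the principal her own utility. Our significant arms are a quantitative version of their explorable actions. Neither paper matches its prior-dependent constants with lower bounds.

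Sellke and Slivkins (2023) is the closest work. The exponential growth of the exploration probability is their idea, and their lower bound is a full-information version of the ratio in Eq. (1). Later work treats particular kinds of correlation: semi-bandits with independent atoms (Hu et al., 2022; Sellke, 2023) and linear bandits on the unit ball (Schiffer and Sellke, 2025). Simchowitz and Slivkins (2024) introduced incentivized exploration of MDPs. Their bounds are exponential in the size of the MDP and require priors under which all explored rewards can appear small.

We use three devices from reward-free exploration (Jin et al., 2020): separating significant from insignificant targets, covering all targets by mixing one maximizer per target, and separating exploration from planning. Playing the most uncertain policy follows Kaufmann et al. (2021). Analyzing posterior samples through confidence sets follows Osband et al. (2013) and Russo and Van Roy (2014). The one-round problem is Bayesian persuasion (Kamenica and Gentzkow, 2011).

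## 2 Preliminaries

There are $K\ge2$ arms and a finite set of observations. A *model* $M$ assigns to each arm $a$ a distribution $M(a)$ over observations. Each observation determines a reward in $[0,1]$, whose mean under $M(a)$ is $\mu_a$. For a distribution $q$ on $[K]$, write $\mu_q=\sum_b q_b\mu_b$. The model is drawn once from a known prior, and all expectations include this draw. In a *Bernoulli bandit*, the observation is a reward in $\{0,1\}$ and the prior is any distribution on $[0,1]^K$.

In round $t$ the principal recommends an arm $a_t$ and sees a fresh observation from $M(a_t)$. An event $J$ *justifies* arm $a$ if
$$
\mathbb E[\mathbf 1_J(\mu_a-\mu_b)]\ge0\qquad\text{for all }b .
$$
An algorithm is BIC if $\{a_t=a\}$ justifies $a$ for all $t$ and $a$. We let $T^\star$ be the least $T$ such that some BIC algorithm almost surely plays every arm within $T$ rounds. Repeating that algorithm gives $k$ samples of every arm in $kT^\star$ rounds. Throughout, a minimum over an empty set is $\infty$.

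Every event justifies some arm, and a disjoint union of events that justify $a$ also justifies $a$. To specify a BIC round, it is therefore enough to list disjoint events with arms that they justify. On the remaining event, the principal recommends an arm justified by that event.

**Experiments and persuasion.** An *experiment* of length $n$ is a randomized, adaptive procedure that makes at most $n$ plays with no regard to incentives. Its *data* $D$ is its sequence of arms and observations. We write $\mathcal D_n(B)$ for $n$ independent samples of each arm in $B$.

For $\delta\ge0$, let $\lambda_\delta(a\mid D)$ be the largest $x\in[0,1]$ for which some function $\phi$ with values in $[x,1]$ satisfies
$$
\mathbb E[\phi(D)(\mu_a-\mu_b+\delta)]\ge0\qquad\text{for all }b .
$$
Write $\lambda=\lambda_0$. A principal who has $D$ can recommend $a$ with probability at least $\lambda(a\mid D)$, whatever the data says.

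This quantity has a closed form. Put $X_q=\mathbb E[\mu_a-\mu_q+\delta\mid D]$. By the minimax theorem,
$$
\max_{x\le\phi\le1}\min_q\mathbb E[\phi X_q]=\min_q\big(\mathbb E(X_q)_+-x\,\mathbb E(X_q)_-\big).
$$
Hence, with the infimum taken over those $q$ for which the denominator is positive,
$$
\lambda_\delta(a\mid D)=\min\Big\{1,\ \inf_q\frac{\mathbb E(X_q)_+}{\mathbb E(X_q)_-}\Big\}.\tag{1}
$$
If $D$ can be simulated from $D'$, then averaging $\phi$ over the simulation shows that $\lambda_\delta(a\mid D')\ge\lambda_\delta(a\mid D)$.

**Groups.** A *group of size $p$* is an event $F$, observable by the principal, with $\mathbb P[F\mid M]=p$ almost surely. It *holds* an experiment if, on $F$, the principal has stored data whose law given $M$ and $F$ is that of the experiment's data under $M$.

Complements and disjoint unions of groups are groups. A subset of a group selected by a fresh coin is a group holding the same data. A disjoint union of groups that hold one experiment also holds it.

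## 3 Main Results

**Definition 3.1 (Significant arms).** Fix $n\ge1$ and $\delta\ge0$, and let $B_0=\emptyset$. Let $B_i$ be the set of arms $a$ such that some experiment of length $n$, playing only arms in $B_{i-1}$, has data $D$ with $\lambda_\delta(a\mid D)\ge2^{-n}$. The arms in $\mathrm{Sig}_\delta(n):=B_n$ are *significant*.

The empty experiment is allowed, so $B_1$ contains every arm of largest prior mean. By induction, the sets $B_i$ increase with $i$. Our two parameters are
$$
\Gamma_\delta=\min\{n:\mathrm{Sig}_\delta(n)=[K]\},\qquad
\Lambda=\min\{n:\lambda(a\mid\mathcal D_n([K]))\ge1/n\text{ for all }a\}.
$$

**Theorem 3.2.** *For every prior and every $\delta\in(0,1]$,*
$$
\max\Big\{K,\ \Lambda,\ \frac{\Gamma_\delta}{\log_2(4/\delta)}\Big\}\ \le\ T^\star\ \le\ 2K^2\Lambda^2\Gamma_0 .
$$

No search over experiments is needed to estimate $\Gamma_\delta$. Let $\Gamma'_\delta$ be the least $n$ for which the arms have an ordering $b_1,\dots,b_K$ with
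$$
\lambda_\delta\big(b_i\mid\mathcal D_n(\{b_1,\dots,b_{i-1}\})\big)\ge2^{-n}\qquad\text{for all }i.\tag{2}
$$
The data $\mathcal D_n(B)$ simulates every experiment of length $n$ on $B$, and itself has length at most $Kn$. Thus $\Gamma'_\delta\le\Gamma_\delta\le K\Gamma'_\delta$, and both parameters can be read from Eq. (1) up to a factor $K$.

**Algorithm overview.** The upper bound has two phases.

1. *Seeding.* Collect samples of every arm on a group of size $2^{-K\Gamma_0}$.
2. *Growth.* Repeatedly double the size of the group that holds these samples.

Sections 3.1 and 3.2 analyze these phases, and Section 4 proves the lower bound.

### 3.1 Seeding Phase

Both phases use a group that has data to make another group play a prescribed arm.

**Lemma 3.3.** *Let $F$ be a group of size $p$ holding $D$, and let $0<x\le\lambda(a\mid D)$. Let $I$ be a group of size $y\le xp$ that is either disjoint from $F$ or selected from $F$ by an independent coin. Then the principal can generate an event $J$ that justifies $a$, with $I\subseteq J\subseteq I\cup F$.*

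*Proof.* Take $\phi$ with values in $[x,1]$ from the definition of $\lambda$. The group $F\setminus I$ holds $D$ and has size $p'\ge p-y$. If $p'=0$, then $x=1$ and $J=I$ works.

Otherwise, let $J$ contain $I$, and on $F\setminus I$ let $J$ occur with probability $y(\phi(D)-x)/(xp')$. This is at most one, because $y(1-x)/x\le p-y$. Then
$$
\mathbb P[J\mid M]=y+\frac yx\big(\mathbb E[\phi(D)\mid M]-x\big)=\frac yx\,\mathbb E[\phi(D)\mid M],
$$
so $J$ justifies $a$. ∎

Assume that $\Gamma_0$ and $\Lambda$ are finite, and put $k=\max\{\Gamma_0,\Lambda\}$. Order the arms so that Eq. (2) holds with $n=\Gamma_0$ and $\delta=0$. Let $F_0$ be the sure event.

Suppose that $F_{i-1}$ holds $\mathcal D_k(\{b_1,\dots,b_{i-1}\})$. Select $F_i\subseteq F_{i-1}$ by a coin of bias $2^{-\Gamma_0}$. Apply Lemma 3.3 in each of $k$ rounds to play $b_i$ on $F_i$. The new observations are fresh, so $F_i$ holds $\mathcal D_k(\{b_1,\dots,b_i\})$.

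After $Kk$ rounds, a group of size $2^{-K\Gamma_0}$ holds $\mathcal D_\Lambda([K])$.

### 3.2 Growth Phase

**Lemma 3.4.** *If a group of size $p\le1/2$ holds $\mathcal D_\Lambda([K])$, then after $K\Lambda^2$ BIC rounds a group of size $2p$ holds it.*

*Proof.* Select $\Lambda$ disjoint groups of size $p/\Lambda$ outside the given group. For each of them and each arm, apply Lemma 3.3 with $x=1/\Lambda$ in each of $\Lambda$ rounds. Take the union of the old group and the new ones. ∎

*Proof of the upper bound in Theorem 3.2.* After seeding and $K\Gamma_0$ doublings, the group has size one, so every arm has almost surely been played. The number of rounds is $K\max\{\Gamma_0,\Lambda\}+K^2\Lambda^2\Gamma_0\le2K^2\Lambda^2\Gamma_0$. ∎

### 3.3 Priors with Exact Ties

The slack cannot simply be dropped from Theorem 3.2. Let $\mu_1$ be uniform on $\{1/2,1\}$ and, independently, let $\mu_2$ be uniform on $\{0,1\}$. No data from arm 1 makes arm 2 strictly better, and Eq. (1) gives $\Gamma_0=\infty$.

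Yet $T^\star\le6$. A zero from arm 1 in the first round creates an exact tie, so arm 2 can be played on that event. The event that arm 2 then pays contributes $1/16$ to $\mathbb E[\mu_2-\mu_1]$. The event that arm 1 paid contributes $-1/4$, so it can be explored one quarter at a time.

To cover such priors, we measure the significance of histories. For a history $h=(a_1,o_1,\dots,a_t,o_t)$ of a Bernoulli bandit, with length $|h|=t$, let
$$
\ell_h(M)=\prod_{s\le t}M(a_s)(o_s),\qquad v_{a,q}(h)=\mathbb E[\ell_h(M)(\mu_a-\mu_q)].
$$
Define weights by $\omega(\emptyset)=1$ and the forward recursion
$$
\omega(h,a,o)=\min\Big\{\omega(h),\ \inf_{q:\,v_{a,q}(h)<0}\frac{\sum_{|h'|=|h|}\omega(h')\,v_{a,q}(h')_+}{v_{a,q}(h)_-}\Big\}.\tag{3}
$$
Let $\Gamma^\circ$ be the least $n$ for which there is a deterministic experiment, with a fixed number of plays at most $n$, with the following property: each of its histories of positive probability contains every arm and has $\omega(h)\ge2^{-n}$.

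**Theorem 3.5.** *For every prior on Bernoulli bandits,*
$$
\max\Big\{K,\ \Lambda,\ \frac{\Gamma^\circ}{\lceil\log_2K\rceil}\Big\}\ \le\ T^\star\ \le\ 5K\Lambda^3(\Gamma^\circ)^2\log_2K .
$$

Thus $T^\star$ is always polynomially equivalent to $\max\{K,\Lambda,\Gamma^\circ\}$. The proof, in Appendix A, constructs one BIC algorithm that reaches every history of length $t$ with at least $(2K)^{-t^2}$ times the probability that any BIC algorithm can achieve.

### 3.4 Explicit Bounds

For smooth priors, ties are harmless and the characterization becomes a single probability.

**Corollary 3.6.** *Consider a Bernoulli bandit whose prior has a positive density on $[0,1]^K$, with logarithm $R$-Lipschitz in each coordinate for some $R\ge1$. Let $\tau=\min_a\min_q\mathbb P[\mu_a>\mu_q]$, where $q$ ranges over distributions on $[K]\setminus\{a\}$. Then*
$$
\frac1{16R\tau}\ \le\ T^\star\ \le\ O\Big(\frac{K^3R^5}{\tau^8}\Big).
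$$

The proof is in Appendix B. The corollary covers any Gaussian with center in the cube and invertible covariance $\Sigma$, conditioned on the cube. One may take $R=\max\{1,\max_a\sum_b|(\Sigma^{-1})_{ab}|\}$.

Without smoothness, $\Gamma_0$ can dominate. Let $(\mu_1,\mu_2)$ equal $(\tfrac12+\Delta,0)$ or $(\tfrac12,\tfrac34)$ with equal probability, where $0<\Delta\le1/4$.

- The event that one sample of arm 2 pays contributes $3/32$ to the numerator in Eq. (1), so $\Lambda\le11$.
- After $k=\lceil1/\Delta\rceil$ zeros from arm 1, the odds of the second model exceed $6$. This event contributes at least $2^{-k-4}$, so $\Gamma_0\le k+4$.
- With slack $1/16$, arm 2 requires odds of at least $7/5$. Each sample of arm 1 multiplies the odds by at most $1/(1-2\Delta)$, so $\Gamma_{1/16}=\Omega(1/\Delta)$.

Theorem 3.2 gives $T^\star=\Theta(1/\Delta)$. Exploration finishes long before the order $1/\Delta^2$ samples that arm 1 would need to distinguish the two models.

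### 3.5 Markov Decision Processes and General Objectives

Consider MDPs with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. Each triple of state, action and step has an unknown joint law for a reward in $\{0,1\}$ and the next state. The prior on these laws is arbitrary. As in Simchowitz and Slivkins (2024), the arms are the $K=A^{SH}$ deterministic Markov policies. An observation is a trajectory, and its reward is the average over the $H$ steps.

We compare the principal with one who knows $M$. A *signal* $Z$ is a finite-valued random variable generated from $M$ by any randomized rule. A *response* $\beta$ maps its values to arms. Given data $D$, the *imitation* $\tilde Z$ is obtained by drawing $\tilde M$ from the posterior given $D$ and applying the same rule to $\tilde M$.

**Theorem 3.7.** *Fix any prior, $n\ge1$ and $\epsilon\in(0,1)$, and let $B=\mathrm{Sig}_0(n)$. There is a BIC algorithm that runs for $\mathrm{poly}(S,A,H,n,1/\epsilon)$ episodes and stores data $D$ with the following property. For every signal $Z$ there is a response $\beta$ such that:*

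1. *Recommending $\beta(\tilde Z)$ is BIC.*
2. *$\mathbb E\,\mu_{\beta(Z)}\ge\mathbb E\max_{a\in B}\mathbb E[\mu_a\mid Z]-\epsilon$.*
3. *The joint laws of the policy and trajectory under $\beta(\tilde Z)$ and under $\beta(Z)$ are within $\epsilon$ in total variation.*

The exploration algorithm does not depend on $Z$, and planning needs no further data. The proof is in Appendix C.

**Corollary 3.8.** *After this exploration phase, the principal can achieve either of the following in each later episode while remaining BIC.*

*(a) Expected reward at least $\mathbb E\max_{a\in B}\mu_a-2\epsilon$ for the agent.*

*(b) Expected utility at least $\mathbb E\,g_Z-\epsilon-\epsilon/\gamma$ for herself. Here $g$ is any $[0,1]$-valued function of the policy and trajectory, $g_a$ is its mean under $M(a)$, and $\gamma>0$. The signal $Z$ is any $B$-valued recommendation that an agent with utility $\mu_a-\gamma g_a$ would obey.*

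*Conversely, let $\delta\in(0,1]$ and $n'=\lceil T\log_2(1+1/\delta)+\log_2(K/\epsilon)\rceil$. The recommendation of any BIC algorithm in episode $T$ is a signal that the agent obeys, and it lies in $B'=\mathrm{Sig}_\delta(n')$ with probability at least $1-\epsilon$. In particular, its expected reward is at most $\mathbb E\max_{a\in B'}\mu_a+\epsilon$.*

*Proof.* For (a), let $Z$ be the best arm in $B$ and use items 2 and 3. For (b), obedience and item 2 give
$$
\gamma(\mathbb E\,g_Z-\mathbb E\,g_{\beta(Z)})\le\mathbb E\,\mu_Z-\mathbb E\,\mu_{\beta(Z)}\le\epsilon,
$$
and item 3 costs another $\epsilon$. The converse is Lemma 4.2 below. ∎

The condition in (b) holds whenever the recommendation is better than every alternative by $\gamma$ in posterior mean. It also permits ties that do not hurt the principal.

## 4 Lower Bound

The bound $T^\star\ge K$ is immediate. We prove the other two bounds of Theorem 3.2 separately. Both hold in the general model of Section 2.

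### 4.1 Persuasion with Samples of Every Arm

**Lemma 4.1.** $\Lambda\le T^\star$.

*Proof.* Let $T=T^\star<\infty$, and simulate an optimal algorithm from $D=\mathcal D_T([K])$. For an arm $a$, put $\phi(D)=\frac1T\sum_{t\le T}\mathbb P[a_t=a\mid D]$. Arm $a$ is played almost surely, so $\phi\ge1/T$ on every outcome of positive probability. Set $\phi=1$ on the other outcomes. Averaging the BIC constraints over $t$ gives $\mathbb E[\phi(D)(\mu_a-\mu_b)]\ge0$ for all $b$. ∎

### 4.2 Insignificant Arms Are Rarely Played

**Lemma 4.2.** *Let $\delta,\epsilon\in(0,1]$ and $n=\lceil T\log_2(1+1/\delta)+\log_2(K/\epsilon)\rceil$. Any BIC algorithm plays an arm outside $\mathrm{Sig}_\delta(n)$ during its first $T$ rounds with probability less than $\epsilon$.*

*Proof.* Let $B_i$ be as in Definition 3.1, and note that $n\ge T$. Say that the algorithm *escapes* in round $s$ if $a_s\notin B_s$. Let $e_t$ be the probability of an escape by round $t$.

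Fix $t\le T$ and $a\notin B_t$. Put
$$
x_a=\mathbb P[a_t=a,\ \text{no earlier escape}],\qquad y_a=\mathbb P[a_t=a,\ \text{an earlier escape}].
$$
Consider the experiment that runs the algorithm for $t-1$ rounds but stops just before an escape. It plays only arms in $B_{t-1}$. Let $D$ be its data, and let $\phi(D)$ be the conditional probability that it did not stop early and that $a_t=a$. Given $D$, this event is independent of $M$.

We have $\mathbb E\phi=x_a$, and the BIC constraint gives $\mathbb E[\phi(D)(\mu_a-\mu_b)]\ge-y_a$. Hence $\psi=\max\{\phi,2^{-n}\}$ satisfies
$$
\mathbb E[\psi(D)(\mu_a-\mu_b+\delta)]\ge\delta x_a-y_a-2^{-n}\qquad\text{for all }b.
$$
The right side must be negative, since otherwise $a\in B_t$. Summing over $a\notin B_t$ and using $\sum_ay_a\le e_{t-1}$,
$$
e_t\le e_{t-1}+\frac{e_{t-1}+K2^{-n}}{\delta}.
$$
Since $e_0=0$, it follows that $e_T+K2^{-n}\le(1+1/\delta)^TK2^{-n}\le\epsilon$. ∎

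*Proof of the lower bound in Theorem 3.2.* Assume $T^\star<\infty$, and apply Lemma 4.2 to an optimal algorithm with $T=T^\star$ and $\epsilon=1$. With positive probability it plays only significant arms, and it almost surely plays all arms. So all arms are significant. Since $1+\log_2K\le K\le T^\star$,
$$
\Gamma_\delta\le T^\star\log_2(1+1/\delta)+T^\star\le T^\star\log_2(4/\delta).
$$
Together with Lemma 4.1, this proves the bound. ∎

## 5 Conclusion

We characterized, up to a polynomial, the sample complexity of incentivized exploration for every prior on Bernoulli bandits. It is determined by the difficulty of collecting data on an exponentially rare event, and by the persuasive power of that data. For MDPs with arbitrary priors, the same notion of significance describes which policies a principal can use.

Our algorithms require the prior, and we make no claim of computational efficiency. We have not optimized the exponents. The upper and lower bounds for MDPs still differ by the slack $\delta$ and, for general objectives, by the margin $\gamma$. It would be interesting to remove these two gaps, and to find a characterization of $T^\star$ that is tight up to a factor depending only on $K$.

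## Appendix A: Proof of Theorem 3.5

For an algorithm, let $x(h)$ be the product of its conditional probabilities of choosing the arms in $h$. Thus $\mathbb P[h\mid M]=x(h)\ell_h(M)$. Neither $x(h,a,o)$ nor $\omega(h,a,o)$ depends on $o$, so we omit it. Round $t+1$ is BIC exactly when
$$
\sum_{|h|=t}x(h,a)\,v_{a,q}(h)\ge0\qquad\text{for all }a,q.\tag{4}
$$

**Lemma A.1.** *Every BIC algorithm has $x(h)\le\omega(h)$ for all $h$. Some BIC algorithm has $x(h)\ge(2K)^{-|h|^2}\omega(h)$ for all $h$.*

*Proof.* We prove the first claim by induction on $t=|h|$. We have $x(h,a)\le x(h)\le\omega(h)$. By Eq. (4),
$$
x(h,a)\,v_{a,q}(h)_-\le\sum_{|h'|=t}x(h',a)\,v_{a,q}(h')_+\le\sum_{|h'|=t}\omega(h')\,v_{a,q}(h')_+ .
$$
Together these give $x(h,a)\le\omega(h,a)$.

For the second claim, let $c_t=(2K)^{-t(t+1)/2}$. Suppose that $t$ BIC rounds have been specified with $x\ge c_t\omega$ on histories of length $t$. Fix a *target* $(h,a)$ with $|h|=t$. By Eq. (3),
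$$
\min_q\Big[\omega(h,a)v_{a,q}(h)+\sum_{|h'|=t}\omega(h')v_{a,q}(h')_+\Big]\ge0 .
$$
The minimax theorem therefore gives numbers $r(h')\in[0,\omega(h')]$ such that $z(h')=r(h')+\omega(h,a)\mathbf 1\{h'=h\}$ satisfies $\sum_{h'}z(h')v_{a,q}(h')\ge0$ for all $q$. Note that $z\le2\omega$.

In round $t+1$, choose one of the $K(2K)^t$ targets uniformly. If the current history is $h'$, recommend the target's arm with probability $c_tz(h')/(2x(h'))\le1$. For each target, the resulting event justifies its arm. The target $(h,a)$ alone ensures that
$$
x(h,a)\ge\frac{c_t\,\omega(h,a)}{2K(2K)^t}=c_{t+1}\,\omega(h,a).
$$
Finally, $c_t\ge(2K)^{-t^2}$. ∎

**Lower bound.** Take a BIC algorithm that explores all arms in $T=T^\star$ rounds. Consider the deterministic experiment that always plays the algorithm's most likely next arm. Its histories of length $T$ have $\omega(h)\ge x(h)\ge K^{-T}$. Those of positive probability under the experiment also have positive probability under the algorithm, so they contain every arm. Hence $\Gamma^\circ\le T\lceil\log_2K\rceil$. Lemma 4.1 gives the bound in terms of $\Lambda$.

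**Upper bound.** Assume that $n=\Gamma^\circ$ and $\Lambda$ are finite. Fix an experiment that witnesses $\Gamma^\circ$, and put $p=2^{-n}(2K)^{-n^2}$. Run the algorithm from Lemma A.1 for the experiment's number of plays. If the history $h$ is one of the experiment's histories of positive probability, accept with probability $p/x(h)\le1$.

For each such history, $\mathbb P[\text{accept},h\mid M]=p\,\ell_h(M)$. So acceptance is a group of size $p$ that holds the experiment. The experiment almost surely plays every arm, and its first observations of the arms have the law of $\mathcal D_1([K])$.

Repeat this procedure independently $\Lambda$ times. The event that all runs accept is a group of size $p^\Lambda$ holding $\mathcal D_\Lambda([K])$. Reduce its size to the next power of $1/2$ with a coin, and apply Lemma 3.4. The number of doublings is $\lceil\Lambda\log_2(1/p)\rceil\le4\Lambda n^2\log_2K$. The total number of rounds is at most
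$$
n\Lambda+4K\Lambda^3n^2\log_2K\le5K\Lambda^3n^2\log_2K .\qquad∎
$$

## Appendix B: Proof of Corollary 3.6

Given the other coordinates, $\mu_a$ has a density on $[0,1]$ whose logarithm is $R$-Lipschitz. Such a density lies between $e^{-R}$ and $R/(1-e^{-R})\le2R$. So for $q$ supported outside $a$, the variable $X=\mu_a-\mu_q$ has density at most $2R$. Therefore
$$
\mathbb EX_+\ge\frac{\mathbb P[X>0]^2}{4R},\qquad\mathbb EX_-\ge\frac{\mathbb P[X<0]^2}{4R}.\tag{5}
$$
When $\delta=0$, it is enough to consider such $q$ in Eq. (1), since putting mass on $a$ only rescales $X$.

**Lower bound.** Comparing two arms in both orders shows that $\tau\le1/2$. Take $a$ and $q$ that attain $\tau$. If $x\le\phi\le1$ and $\mathbb E[\phi X]\ge0$, then Eq. (5) gives
$$
x\le\frac{\mathbb EX_+}{\mathbb EX_-}\le\frac{4R\tau}{(1-\tau)^2}\le16R\tau .
$$
Hence $T^\star\ge\Lambda\ge1/(16R\tau)$.

**Bounding $\Lambda$.** Let $n=\lceil64R^2/\tau^4\rceil$ and $D=\mathcal D_n([K])$. The empirical estimate of $X$ has mean squared error at most $1/n$, and the posterior mean does no worse. Thus
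$$
\mathbb E\big(\mathbb E[X\mid D]\big)_+\ge\frac{\tau^2}{4R}-\frac1{\sqrt n}\ge\frac1n .
$$
The denominator in Eq. (1) is at most one, so $\Lambda\le n$.

**Bounding $\Gamma_0$.** Fix a proper subset $B$ of the arms and let $k=\lceil9R\rceil$. Let $E$ be the event that all samples in $\mathcal D_k(B)$ are zero. Each coordinate is at most $1/2$ with conditional probability at least $e^{-R}/2$, so
$$
\mathbb P[E]\ge(2^{-k-1}e^{-R})^K .
$$

Condition on $E$ and on all coordinates but one. For $b\in B$, the log-density of $\mu_b$ has slope at most $R-k\le-8R$. So $\mu_b$ is stochastically smaller than an exponential variable with mean $1/(8R)$. For $a\notin B$, the density of $\mu_a$ is still at most $2R$, so its mean is at least $1/(4R)$.

Put $x=\mathbb P[E]/(16R)$ and $\phi=\max\{\mathbf 1_E,x\}$. For $a\notin B$ and $b\in B$,
$$
\mathbb E[\phi(\mu_a-\mu_b)]\ge\frac{\mathbb P[E]}{8R}-x>0 .
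$$
An arm $a$ that maximizes $\mathbb E[\phi\mu_a]$ therefore lies outside $B$, and it has $\lambda(a\mid\mathcal D_k(B))\ge x=2^{-O(KR)}$.

For a suitable $n=O(KR)$ with $n\ge K$, each stage in Definition 3.1 thus adds an arm until none is left. So $\Gamma_0=O(KR)$, and Theorem 3.2 completes the proof. ∎

## Appendix C: Proof of Theorem 3.7

Let $\iota=S+c\ln(SAHn/\epsilon)$ for an absolute constant $c$, and set
$$
m=\Big\lceil\frac{(48H)^2SA\iota}{\epsilon^2}\Big\rceil,\qquad G=\lceil(n^2+n+m)\log_2(2K)\rceil,
$$
$$
\xi=\frac1{\lceil20(G+1)/\epsilon\rceil},\qquad N=\Big\lceil\frac{(12H)^2SA\iota}{\xi^2}\Big\rceil .
$$
Since $\log_2K=SH\log_2A$, the quantities $m$, $G$, $1/\xi$ and $N$ are bounded by a fixed polynomial in $cSAHn/\epsilon$. For large enough $c$ we therefore have $\iota\ge S+\ln(2SAHN/\xi)$. Also $m\le N$.

### C.1 Confidence Sets and Imitation

For a triple $j$ of state, action and step, let $P_j$ be the law of the reward and next state. Let $n_D(j)$ count the visits to $j$ in $D$, and let $\hat P_{j,k}$ be the empirical law of the first $k$ visits. Let $C(D)$ be the set of models whose laws $P'_j$ satisfy
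$$
\mathrm{TV}(P'_j,\hat P_{j,k})\le\sqrt{\iota/k}\qquad\text{for all }j\text{ and }1\le k\le n_D(j).
$$
The *width* of an arm is
$$
w_D(a)=\sup_{M',M''\in C(D)}\mathrm{TV}(M'(a),M''(a)),
$$
or zero if $C(D)$ is empty. Appending data can only decrease widths.

**Lemma C.1.** *Consider an experiment of length $2N$, and let $D_t$ be its data before episode $t$. With probability at least $1-\xi$, the model $M$ belongs to all its confidence sets. Over any $k$ consecutive episodes, the average of $\mathbb E\,w_{D_t}(a_t)$ is at most $12H\sqrt{SA\iota/k}+\xi$.*

*Proof.* Draw the outcomes of successive visits to each triple in advance. Hoeffding's inequality and a union bound over subsets of the $2S$ outcomes show that one constraint fails with probability at most $2^{2S}e^{-2\iota}\le\xi/(2SAHN)$. There are at most $2SAHN$ constraints, which proves the first claim.

Suppose that $M,M'\in C(D)$. Couple their trajectories under $a$ until the first disagreement. Writing $j_h$ for the triple visited at step $h$, we get
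$$
\mathrm{TV}(M(a),M'(a))\le\mathbb E_{M(a)}\sum_{h=1}^H2\sqrt{\frac{\iota}{1\vee n_D(j_h)}} .
$$
By the triangle inequality, $w_D(a)$ is at most twice this bound.

A triple visited $k_j$ times in the block contributes at most $3\sqrt{k_j}$ to the sum of the terms $(1\vee n_{D_t}(j))^{-1/2}$. For each step $h$, Cauchy–Schwarz bounds the total by $3\sqrt{SAk}$. Sum over $h$, multiply by $4\sqrt\iota/k$, and add $\xi$ for the failure event. ∎

Fix a signal $Z$, generated independently of the data given $M$. For a response $\beta$, define
$$
U(\beta)=\mathbb E\,\mu_{\beta(Z)},\qquad U_D(\beta)=\mathbb E\,\mu_{\beta(\tilde Z)},\qquad u_D(\beta)=\mathbb E\,w_D(\beta(Z)),
$$
$$
W_D(Z)=\max_\beta\,[U(\beta)-u_D(\beta)] .
$$
These numbers depend on the experiment, not on its realized data.

The triples $(D,M,Z)$ and $(D,\tilde M,\tilde Z)$ have the same law. In particular, $u_D(\beta)$ is also the expected width of the arm $\beta(\tilde Z)$.

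**Lemma C.2.** *For an experiment of length $2N$, the joint laws of the arm and observation under $\beta(Z)$ and under $\beta(\tilde Z)$ are within $u_D(\beta)+2\xi$ in total variation. Hence $|U(\beta)-U_D(\beta)|\le u_D(\beta)+2\xi$.*

*Proof.* Put $a=\beta(\tilde Z)$. The first law is obtained by drawing the observation from $\tilde M(a)$, and the second by drawing it from $M(a)$. Both models lie in $C(D)$ except with probability $2\xi$. When they do, $\mathrm{TV}(M(a),\tilde M(a))\le w_D(a)$. ∎

### C.2 Seeding Phase

**Lemma C.3.** *Fix an experiment of length $m$ that plays only arms in $B=\mathrm{Sig}_0(n)$. After at most $n^2+m$ BIC rounds, a group of size $2^{-G}$ holds it.*

*Proof.* For each $i\le n$ and $a\in B_i$, fix an experiment $E_{i,a}$ that witnesses $a\in B_i$. For each $i$ we construct disjoint groups $F_{i,a}$, $a\in B_i$, of size $p_i$, where $F_{i,a}$ holds $E_{i,a}$ and
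$$
p_1=\frac1{2K},\qquad p_{i+1}=2^{-n}K^{-n-1}p_i .
$$
For $i=1$ the experiments are empty, so coins suffice.

Given the groups of stage $i$, select a group $I$ of size $2^{-n}p_i$ outside their union. In each round, use a fresh coin to split $I$ into equal parts indexed by $a\in B_i$. Apply Lemma 3.3 to part $a$ and $F_{i,a}$. The resulting events are disjoint. The principal can thus play independent uniform arms of $B_i$ on $I$ for any number of rounds.

After $k$ such rounds, take any experiment on $B_i$, padded to exactly $k$ plays. Feed it the recorded observations in order, and accept if every arm it requests is the arm that was played. Given $M$ and $I$, the probability of accepting with a particular data sequence is $|B_i|^{-k}$ times that sequence's probability under the experiment. So acceptance is a group that holds the experiment.

For $i<n$, use $k=n$ and the experiment $E_{i+1,a}$ for a uniformly random $a\in B_{i+1}$. This gives disjoint groups of size at least $p_{i+1}$, which coins reduce to exactly $p_{i+1}$.

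For $i=n$, use $k=m$ and the given experiment. Since $p_n\ge(2K)^{-n^2}$, the resulting group has size at least $2^{-n}K^{-m}p_n\ge2^{-G}$. Reduce it to $2^{-G}$. ∎

Apply the lemma to the experiment that, for $m$ episodes, plays an arm of largest current width in $B$. Widths decrease, so Lemma C.1 shows that its final data satisfies $\mathbb E\max_{a\in B}w_D(a)\le\epsilon/4+\xi\le\epsilon/2$. Using the best $B$-valued response, we obtain
$$
W_D(Z)\ge\mathbb E\max_{a\in B}\mathbb E[\mu_a\mid Z]-\epsilon/2\qquad\text{for every }Z.\tag{6}
$$

### C.3 Growth Phase

**Lemma C.4.** *Suppose that a group of size $2p\le1/2$ holds data $D$ from an experiment of length $N$. After $4N/\xi$ BIC rounds, a group of size $4p$ holds data $D'$ from an experiment of length $N$, with $W_{D'}(Z)\ge W_D(Z)-10\xi$ for every $Z$.*

*Proof.* We define a *session* of $N$ episodes for two experiments. The *teacher* starts with data $D$, and the *student* starts with none. Let $D_t$ and $D'_t$ be their data before episode $t$.

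For each signal $Z$, fix a response $\beta_t^Z$ that maximizes $U_{D_t}(\beta)+\xi U_{D'_t}(\beta)$. Put
$$
s_t(Z)=u_{D_t}(\beta_t^Z)+u_{D'_t}(\beta_t^Z).
$$
Choose $Z_t$ with $s_t(Z_t)\ge\sup_Zs_t(Z)-\xi$. In episode $t$, each experiment imitates $Z_t$ from its own data and plays the arm given by $\beta_t^{Z_t}$. The choices of signal and response depend only on distributions, so they are fixed before any data is seen. Let $D'$ be the student's final data.

*Value.* By Lemma C.1 for each experiment, the average of $s_t(Z_t)$ is at most $4\xi$. Hence there is a deterministic $t$ with $s_t(Z)\le5\xi$ for every $Z$. Fix this $t$, a signal $Z$ and a response $\beta$. Then
$$
\begin{aligned}
U(\beta_t^Z)&\ge U_{D_t}(\beta_t^Z)-u_{D_t}(\beta_t^Z)-2\xi\\
&\ge U_{D_t}(\beta)-u_{D_t}(\beta_t^Z)-3\xi\\
&\ge U(\beta)-u_D(\beta)-u_{D_t}(\beta_t^Z)-5\xi .
\end{aligned}\tag{7}
$$
The first line is Lemma C.2. The second uses the choice of $\beta_t^Z$ and the fact that rewards lie in $[0,1]$. The third uses Lemma C.2 and $u_{D_t}(\beta)\le u_D(\beta)$.

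Now subtract $u_{D'}(\beta_t^Z)\le u_{D'_t}(\beta_t^Z)$ and maximize over $\beta$. This gives
$$
W_{D'}(Z)\ge W_D(Z)-s_t(Z)-5\xi\ge W_D(Z)-10\xi .
$$

*Incentives.* Split the given group into halves $F_1,F_2$ of size $p$, and select a group $F_3$ of size $2p$ outside it. Use coins to partition these three groups into $4/\xi$ *cohorts* of size $\xi p$.

Run one session for each cohort. The cohort is the student, and a half $F_i$, $i\in\{1,2\}$, disjoint from it is the teacher. The teacher always restarts from its stored copy of $D$. The student uses only the observations of its own session.

In episode $t$, let $J_z$ be the event that the principal is in the teacher's or the student's group and that her imitation equals $z$. For every response $\beta$,
$$
\sum_z\mathbb E[\mathbf 1_{J_z}\mu_{\beta(z)}]=p\,\big(U_{D_t}(\beta)+\xi U_{D'_t}(\beta)\big).
$$
The response $\beta_t^{Z_t}$ maximizes this sum, so it maximizes each term. Thus $J_z$ justifies $\beta_t^{Z_t}(z)$, and the round is BIC.

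At the end, every cohort holds $D'$. Their union has size $4p$. ∎

### C.4 Planning Phase

Apply Lemma C.4 a total of $G$ times, starting from the group in Section C.2. The sure event then holds data $D$, and Eq. (6) gives
$$
W_D(Z)\ge\mathbb E\max_{a\in B}\mathbb E[\mu_a\mid Z]-\epsilon/2-10G\xi\qquad\text{for every }Z.
$$

Run one last session with no student. Now $\beta_t^Z$ maximizes $U_{D_t}$, and $s_t(Z)=u_{D_t}(\beta_t^Z)$. As before, the session is BIC, and there is a deterministic $t$ with $s_t(Z)\le5\xi$ for every $Z$. Stop before this episode and store $D_t$.

Given a signal $Z$, take $\beta=\beta_t^Z$.

1. The response $\beta$ is an exact best response to the imitation, so recommending $\beta(\tilde Z)$ is BIC.
2. Eq. (7) still holds and gives $U(\beta)\ge W_D(Z)-10\xi$. Since $10(G+1)\xi\le\epsilon/2$, this proves item 2.
3. Lemma C.2 bounds the total variation distance by $7\xi\le\epsilon$.

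The number of episodes is at most $n^2+m+4GN/\xi+N$, which is polynomial in $S$, $A$, $H$, $n$ and $1/\epsilon$. ∎
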